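# Sensitivity Analysis Around Markov-Restricted Benchmarks for Non-Monotone Missing Binary Outcomes: Tractable at First Order, PSPACE-Complete at Second Order

Claude

*Autonomous unpublished manuscript*

**Summary.** Lee et al. (2021) impose $m$th-order Markov restrictions on the permutation missingness model, so that trials with $K$ binary assessments can be analyzed without a table of $3^K$ probabilities. Their algorithm is exact at any value of the sensitivity parameter $\alpha$ at which the restrictions hold. Moving $\alpha$ while holding the observed data law fixed generally destroys the restrictions. We ask what it costs to compute the resulting mean total outcome $\psi(\alpha)$, when the observed data law comes from a given $m$th-order model with $\alpha=0$.

For $m=1$, an exact draw from the outcome law takes $O(K^2)$ arithmetic operations at every $\alpha$. For each $m\ge2$ and each common $\alpha\neq0$ with $e^\alpha$ rational, distinguishing $\psi(\alpha)\le\epsilon K$ from $\psi(\alpha)\ge(1-\epsilon)K$ is PSPACE-complete. The curve can also have exponentially many tipping points. These worst-case models contain exponentially small probabilities. For $m\ge9$, approximation to within a small constant remains PSPACE-hard when all transition and response probabilities are bounded away from zero and only two visits are tilted. Placing the Markov restriction on the observed data instead gives exact draws in $O(3^mK)$ operations.

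## 1. Introduction

When trial participants miss some assessments and return for later ones, the outcome distribution is identified only under assumptions about the missing values. The permutation model of Robins (1997) is a natural starting point because it leaves the observed data law unrestricted. Sadinle and Reiter (2018) derive it by sequential imputation. Saki and Faghihi (2026) show that, for finite tables, it is the only graphical model that fits every positive observed data law and identifies the outcome law. Scharfstein et al. (2021) embed it in a family indexed by tilting parameters $\alpha$. Every member fits the observed data equally well, so the curve $\psi(\alpha)$ shows how conclusions depend on the untestable assumption alone.

Their computation uses all $3^K$ cells of the observed data table. Lee et al. (2021) add $m$th-order Markov restrictions and obtain an algorithm linear in $K$. As they note, the restrictions constrain the observed data law. A law that satisfies them at $\alpha=0$ need not satisfy them at another $\alpha$, and their algorithm then need not return $\psi(\alpha)$. This raises a question. *If the Markov restrictions hold exactly at the benchmark, do they make the sensitivity analysis around it tractable?*

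In the worst case, and under standard complexity assumptions, they do so only at first order. Theorem 3 gives an efficient sampler for $m=1$. Theorem 6 shows that for $m\ge2$ it is PSPACE-hard to improve appreciably on the guess $\psi(\alpha)=K/2$, although $\psi(0)$ takes linear time. Theorem 8 shows that, for $m\geq 9$ and constant additive error, hardness does not depend on small transition or response probabilities.

We know of no earlier complexity results for this curve. Inference in general Bayesian networks is NP-hard (Cooper, 1990), but it is easy in chains of bounded order such as ours. Bhattacharyya et al. (2021) give samplers for identified interventional laws under structural conditions, together with a statistical zero-knowledge barrier to evaluating their marginals. Bertossi and Toumani (2026) prove #P-hardness results for databases governed by missingness mechanisms. Closest in spirit are Schulman and Srivastava (2016), who show that causal identification can be exponentially ill-conditioned, and Papadimitriou and Tsitsiklis (1987), who obtain PSPACE-hardness for partially observed control. Our reductions borrow the digit encoding of subset sum (Karp, 1972), its quantified form (Travers, 2006), and von Neumann's (1956) idea of restoring signals between gates.

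Sections 2 and 3 set up the problem, and Section 4 gives the algorithms. Sections 5 and 6 give the lower bounds. Section 7 is a discussion. The longer proofs are in the Appendix.

## 2. Notation

Let $Y_k\in\{0,1\}$ be the outcome at visit $k=1,\dots,K$. The observed datum $O_k$ equals $Y_k$ if the visit is attended and $?$ otherwise. We write $Y_{<k}$, $O_{>k}$ and $O_{j:k}$ for subvectors, dropping indices outside $1,\dots,K$. A value of $O_{\ge k}$ is called a *suffix*. For $\alpha=(\alpha_1,\dots,\alpha_K)$, put $\beta_k=e^{\alpha_k}$. We call $\alpha$ *common* if its coordinates are equal.

## 3. Sensitivity Analysis Around a Markov-Restricted Benchmark

A *benchmark of order $m$* is a law in the model of Lee et al. (2021) with all $\alpha_k=0$:

$$
P(Y=y,O=o)=\prod_{k=1}^K p_k(y_k\mid y_{k-m:k-1})\,\{\pi_k I(o_k=y_k)+\rho_k I(o_k=?)\}. \tag{1}
$$

The response probability $\pi_k=1-\rho_k$ is a function of $(y_{k-m:k-1},o_{k+1:k+m})$. All transition and response probabilities lie in $(0,1)$. In computational statements, they and the $\beta_k$ are rational numbers written in binary.

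Scharfstein et al. (2021) assume that, given $(Y_{<k},O_{>k})$, the odds of $Y_k=1$ among those who miss visit $k$ are $\beta_k$ times the odds among those who attend. Let $H_k$ be the law of $(Y_{<k},O_{\ge k})$. Then $H_1$ is the observed data law, and

$$
H_{k+1}(y_{\le k},o)=h_{y_k}\left\{1+\frac{\beta_k^{y_k}h_?}{h_0+\beta_kh_1}\right\},\qquad h_e=H_k(y_{<k},e,o). \tag{2}
$$

For any positive observed data law and any $\alpha$, this defines the outcome law $P_\alpha=H_{K+1}$. Our target is
$$\psi(\alpha)=E_\alpha\Big(\sum_kY_k\Big).$$
Unless stated otherwise, $H_1$ is the law of $O$ under (1), and $P$ and $E$ refer to (1). Using a full data model only for the observed data law that it implies follows Linero and Daniels (2015).

The first visit shows why a new algorithm is needed. Put $g=P(Y_1=1\mid O_{>1})$. Then
$$E_\alpha(Y_1)=E\{\pi_1g+\rho_1\beta_1g/(1-g+\beta_1g)\}.$$
Lemma 3 of Lee et al., applied to the same observed data law, returns this expression with $g$ replaced by $E(g\mid O_{2:m+1})$. By Jensen's inequality, the two differ whenever $\alpha_1\ne0$ and $g$ is not a function of $O_{2:m+1}$. This already happens when $K\ge m+2$, the outcomes form a first-order chain with correlated neighbors, and visits are missed completely at random. It does not contradict their lemma, which assumes the restrictions at the $\alpha$ being used.

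We will work with the likelihood ratio between the tilted law and the benchmark.

**Lemma 1.** *Fix a path $y$ and let $g_k(o)=P(Y_k=1\mid Y_{<k}=y_{<k},O_{>k}=o)$. Define $L_1\equiv1$ and*

$$
L_{k+1}(o)=L_k(y_k,o)\left[\pi_k+\frac{\rho_k\,\beta_k^{y_k}L_k(?,o)}{\{1-g_k(o)\}L_k(0,o)+g_k(o)\beta_kL_k(1,o)}\right]. \tag{3}
$$

*(a) $H_k(y_{<k},o)=P(Y_{<k}=y_{<k},O_{\ge k}=o)L_k(o)$. In particular, $P_\alpha(y)=P(Y=y)L_{K+1}$.*

*(b) In (2) and (3), changing the logarithms of the three inputs by at most $u$ changes the logarithm of the output by at most $3u$.*

*(c) With $\gamma_k(o)=P(Y_k=y_k\mid Y_{<k}=y_{<k},O_{>k}=o)$,*
$$\pi_kL_k(y_k,o)\le L_{k+1}(o)\le\max_eL_k(e,o)/\gamma_k(o).$$

> **Quantified formulas.** PSPACE is the class of problems solvable with polynomial memory. It contains NP. Deciding the truth of a quantified 3-CNF formula is PSPACE-complete (Stockmeyer and Meyer, 1973). Under the exponential time hypothesis, 3-SAT has no algorithm subexponential in the number of variables plus clauses (Impagliazzo et al., 2001).
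>
> Give each clause $c$ two new innermost existential variables. Let $\sigma_c(x)$ be their sum, plus the number of true literals in $c$, minus 3. The formula is then equivalent to
> $$Q_dx_d\cdots Q_1x_1:\quad \sigma_c(x)=0\text{ for all }c,\qquad Q_i\in\{\exists,\forall\}. \tag{4}$$
> Here $d$ is linear in the original number of variables plus clauses, and there are at most $d$ clauses. Each $\sigma_c(x)=a_{c0}+\sum_ia_{ci}x_i$ has integer coefficients and values of absolute value at most 3. By adding unused variables, we may assume that $d$ is large.

## 4. Tractable Cases

Recursion (2) is homogeneous of degree one and never mixes different outcome histories. It can therefore be run along a single sampled path, provided that suffixes fall into few classes. These classes are the time-reversed analogue of the contexts of a variable length Markov chain (Bühlmann and Wyner, 1999).

**Lemma 2.** *Consider a positive observed data law and statistics $S_k=s_k(O_{\ge k})$, each with at most $J$ values, with $S_{K+1}$ constant. Suppose that*
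$$S_k=\phi_k(O_k,S_{k+1}),\qquad P(O_k=e\mid O_{>k})=q_k(e\mid S_{k+1}).$$
*Given tables of $\phi_k$ and $q_k$, an exact draw from $P_\alpha$ takes $O(JK)$ arithmetic operations.*

**Theorem 3.** *For every $\alpha$, an exact draw from $P_\alpha$ takes*

*(a) $O(K^2)$ arithmetic operations if the observed data law comes from a first-order benchmark;*

*(b) $O(3^mK)$ operations if $O$ is itself a given positive Markov chain of order $m$;*

*(c) $O(nK)$ operations if the observed data law is a Laplace-smoothed empirical law of $n$ participants.*

*In each case $\psi(\alpha)$ can be approximated within $\epsilon$, with probability at least $0.99$, in time polynomial in the input length and $1/\epsilon$.*

## 5. Second-Order Benchmarks

At second order, alternate visits can carry one hidden bit while the visits between them do arithmetic on a function of its posterior odds $t$. We first describe the arithmetic. Start from
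$$f_0(t)=\frac{1+t}{1+\beta t},\qquad t\ge0.$$
An *instruction* consists of rationals $r_e\in[0,1]$ and $\ell_e>0$, for $e\in\{0,1,?\}$. It replaces $f$ by

$$
\frac{F_0(t)F_?(t)}{F_1(t)},\qquad F_e(t)=1-r_e+r_ef(\ell_et). \tag{5}
$$

A *program* of $N$ instructions produces functions $f_1,\dots,f_N$, all equal to 1 at $t=0$. In the Appendix we prove that programs can evaluate formulas, and that second-order benchmarks can execute programs.

**Lemma 4.** *Fix a positive rational $\beta\neq1$ and $D>1$. From (4) one can construct, in polynomial time, a program of length $N=O(d)$ with all $\ell_e\in[1/8,1]$, and a rational $t_*$ with $|\log t_*|=O(N)$, such that:*

*(a) $f_N(t_*)\ge D$ if (4) is true, and $f_N(t_*)\le1/D$ otherwise;*

*(b) every $f_j$ takes values in $[1/M,M]$, where $M$ depends only on $\beta$ and $D$.*

**Lemma 5.** *Take a program of length $N$ with all $\ell_e\in[1/8,1]$, a rational $t_*$ with $|\log t_*|=O(N)$, and $K\ge2N+3$. In time polynomial in $K$ and the input length, one can construct a second-order benchmark, not depending on $\alpha$, with the following property.*

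*Suppose that all $\beta_k$, and all $f_j$ computed with $\beta=\beta_1$, lie in $[1/M,M]$ for a fixed $M$. For $v\in\{0,1\}$, let $y^{(v)}$ consist of $2N+2$ zeros followed by copies of $v$. Then, uniformly as $K\to\infty$,*
$$P_\alpha(y^{(v)})\ge\frac{\varphi^v}{1+\varphi}-o(1),\qquad \varphi=\beta_{2N+3}\,f_N(t_*).$$

**Theorem 6.** *Fix $m\ge2$, $\epsilon\in(0,1/2)$ and a common $\alpha\ne0$ with $e^\alpha$ rational. Given a benchmark of order $m$ for which either $\psi(\alpha)\le\epsilon K$ or $\psi(\alpha)\ge(1-\epsilon)K$, deciding which holds is PSPACE-complete. Under the exponential time hypothesis, it cannot be done in time $2^{o(K)}$ times a polynomial in the input length. Both statements also hold if only the first visit is tilted.*

*Proof.* Put $\beta=e^\alpha$. Apply Lemmas 4 and 5 with $D=3\max(\beta,1/\beta)/\epsilon$ and $K=\lceil3(2N+2)/\epsilon\rceil$. If (4) is true, $y^{(1)}$ has probability at least $1-\epsilon/3-o(1)$ and contains at least $(1-\epsilon/3)K$ ones. If (4) is false, the zero path has at least that probability. This proves hardness, since a second-order benchmark also has order $m$. The time bound follows from $K=O(d)$.

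For membership, evaluate (2) depth first and sum over $y$, using floating point numbers with exponents of polynomial length. The recursion has depth $K$ and no subtractions. By Lemma 1(b), $O(K)$ significant bits suffice. ∎

The construction also has a consequence that needs no complexity assumption.

**Theorem 7.** *Fix an interval of positive length and $\epsilon\in(0,1/2)$. There is $c>0$ such that, for all large $K$, some second-order benchmark has $2^{cK}$ or more increasing common values of $\alpha$ in that interval along which $\psi(\alpha)$ is alternately at least $(1-\epsilon)K$ and at most $\epsilon K$. Conversely, for any positive observed data law, a nonconstant common-$\alpha$ curve attains each level at most $8^K$ times.*

## 6. Bounded Transition and Response Probabilities

The benchmarks of Lemma 5 have nearly deterministic outcomes and very small response probabilities. Neither feature is needed for hardness at higher order.

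**Theorem 8.** *There are constants $c,\delta_0>0$ with the following property. For every $m\ge9$, approximating $\psi(\log2,\log2,0,\dots,0)$ within $c$ is PSPACE-hard over benchmarks of order $m$ in which all $p_k(\cdot\mid\cdot)\ge\delta_0$ and all $\pi_k\ge\delta_0$.*

The theorem places no lower bound on the probabilities $\rho_k$ of missing a visit.

In these benchmarks the outcome chain mixes geometrically and every path has exponentially small probability. The computation must therefore succeed along a random path. We encode "false" as the exact equality of two likelihood ratios, using gates that respect this code on every path. Randomness affects only the size of a nonzero difference, which can be restored with high probability.

## 7. Discussion

Lee et al. (2021) analyze the CTN-0044 trial with $m=1$ and $K=24$. For such a fit, Theorem 3(a) follows the sensitivity curve at a fixed observed data law using at most 145 classes per visit, in place of $3^{24}\approx2.8\times10^{11}$ cells. When higher order is needed, Theorem 3(b) suggests restricting the observed data process. The computation is then linear in $K$, and every $\alpha$ remains compatible with the fit.

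Our results concern computation from a given law and do not address estimation error. The lower bounds are worst-case, so they do not rule out methods that work well on typical fits. We leave open whether Theorem 8 holds for $2\le m\le8$, or for a common $\alpha$.

## Appendix

### A.1 Proof of Lemma 1

Summing (1) over $o_1,\dots,o_{k-1}$, in that order, removes the first $k-1$ response factors. Let $C=P(Y_{<k}=y_{<k},O_{>k}=o)$. The probabilities of this event jointly with $O_k=0,1,?$ are therefore $C\pi_k(1-g_k)$, $C\pi_kg_k$ and $C\rho_k$. Multiply them by the corresponding values of $L_k$ and substitute in (2). The result is $C\gamma_kL_{k+1}(o)$, which proves (a) by induction.

For (b), the logarithm of the leading factor changes by at most $u$, and that of the fraction by at most $2u$. For (c), the denominator in (3) is at least $\gamma_k\beta_k^{y_k}L_k(y_k,o)$. ∎

### A.2 Proofs of Lemma 2 and Theorem 3

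*Lemma 2.* By homogeneity and induction,
$$H_k(y_{<k},o)=P(O_{\ge k}=o)\,G_k\{s_k(o)\}.$$
Here $G_1\equiv1$, and $G_{k+1}(s)$ is the right side of (2) evaluated at $h_e=q_k(e\mid s)G_k\{\phi_k(e,s)\}$.

One backward pass gives the laws of all $S_k$. Having drawn $y_{<k}$, compute $G_{k+1}$ for both values of $y_k$. Then draw $y_k$ with probability proportional to
$$P_\alpha(y_{\le k})=\sum_sP(S_{k+1}=s)G_{k+1}(s).$$
Each visit costs $O(J)$ operations. ∎

*Theorem 3.* For (a), let $S_k=(j,O_j,O_{j+1})$, where $j$ is the first attended visit from $k$ onward. Use one extra value if there is no such visit. Then $J\le6K+1$, and $S_k$ is determined by $(O_k,S_{k+1})$.

When $m=1$, the first $j$ factors of (1) involve only $(y_{\le j},o_{\le j+1})$, and the others only $(y_{\ge j},o_{>j})$. If visit $j$ is attended then $y_j=o_j$. Hence $P(O=o)$ is a function of $o_{\le j+1}$ times a function of $o_{\ge j}$, and $P(O_k=e\mid O_{>k})$ depends only on $S_{k+1}$.

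To tabulate $q_k$, choose one representative sequence for each class. The usual backward recursion for $P(O_{>k}=o\mid Y_k)$ along it, combined with the marginals of the outcome chain, gives its entries for all $k$ in $O(K)$ operations.

For (b), take $S_k=O_{k:k+m-1}$ and obtain $q_k$ by Bayes' rule. For (c), let $S_k$ be the suffix itself if it occurs in the sample, and one extra value otherwise. On the extra value $q_k=1/3$. The other entries come from counts in the tree of sample suffixes.

Finally, average $\sum_kY_k$ over $O(K^2/\epsilon^2)$ draws and apply Hoeffding's inequality. By Lemma 1(b), floating point numbers of polynomial length make the rounding bias smaller than $\epsilon/2$. ∎

### A.3 Proof of Lemma 4

We first allow $\ell_e\in[1/4,2]$. Halving every $\ell_e$ replaces $f_j(t)$ by $f_j(t/2^j)$. At the end we do this and multiply $t_*$ by $2^N$. Write $z=(f-1)/(f+1)$.

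*A threshold.* Direct calculation gives
$$\frac{1+f_0(t)}2-f_0(t/4)=\frac{(\beta-1)\,t\,(\beta t-2)}{2(1+\beta t)(4+\beta t)}.$$
Let $f_1(t)=\{1+f_0(t)\}/\{2f_0(t/4)\}$ if $\beta>1$, and its reciprocal if $\beta<1$. Either is one instruction. For $|\log(\beta t/2)|\le1$, the resulting $z$ has the sign of $\log(\beta t/2)$ and satisfies $|z|\ge c_\beta|\log(\beta t/2)|$. The constant $c_\beta>0$ is locally uniform in $\beta\ne1$.

*Restoration.* A *round* consists of the instructions $f\mapsto f^2$ and $f\mapsto(3+13f)/(13+3f)$. Together they act as
$$z\mapsto\frac{5z}{4(1+z^2)}.$$
This map is odd and increasing on $[-1,1]$, with fixed points $0$ and $\pm1/2$. It multiplies $z\in(0,1/4]$ by at least $20/17$. On $[1/4,1]$, its iterates converge monotonically and uniformly to $1/2$.

Fix a small $\zeta>0$. Call a value *true* if $|z-1/2|\le\zeta$ and *false* if $|z+1/2|\le\zeta$. These correspond to $f$ near $3$ and near $1/3$. A nonzero $z$ becomes true or false, according to its sign, after $O(1+\log(1/|z|))$ rounds, and it then stays so.

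*Gates.* The instruction $f\mapsto1/f$ is negation. With $a=f(\ell t)$ and $b=f(\ell't)$, each row below is also a single instruction.

| $(a,b)$ | $(3,3)$ | $(3,\frac13)$ | $(\frac13,3)$ | $(\frac13,\frac13)$ |
|---|---|---|---|---|
| $(1+a)(1+b)/4$ | $4$ | $4/3$ | $4/3$ | $4/9$ |
| $(1+a)^2/(4b)$ | $4/3$ | $12$ | $4/27$ | $4/3$ |

No entry equals 1. For small $\zeta$, these instructions followed by a bounded number of rounds therefore compute $a\vee b$ and $a\vee\neg b$. Conjunction follows by negation.

*The formula.* Put $\sigma(x)=\sum_c4^c\sigma_c(x)=w_0+\sum_iw_ix_i$. Since $|\sigma_c|\le3$, it vanishes exactly when every $\sigma_c$ does. Choose an integer $W=2^{O(d)}$ with $W\ge1+\sum_{i\ge0}|w_i|$. Set $h=1/(4W^2)$ and $t_*=(2/\beta)(1+hw_0)$. Consider the points
$$t=t_*(1\pm h/2)\prod_i(1+hw_i)^{x_i}.$$
The bound $|\log(1+u)-u|\le u^2$, valid for $|u|\le1/2$, gives
$$|\log(\beta t/2)-h\{\sigma(x)\pm1/2\}|\le h^2W^2=h/4. \tag{6}$$
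After the threshold instruction and $O(d)$ rounds, the value at each such point is thus the truth value of $\sigma(x)\pm1/2>0$.

Apply $\neg(a\vee\neg b)$ with $\ell=1-h/2$ and $\ell'=1+h/2$. The value at $t_*\prod_i(1+hw_i)^{x_i}$ is now the truth value of $\sigma(x)=0$. For $i=1,\dots,d$, combine $f(t)$ and $f\{(1+hw_i)t\}$ by disjunction if $Q_i=\exists$ and by conjunction otherwise. The value at $t_*$ is then the truth value of (4). A bounded number of squarings gives (a).

After any round, $|z|\le5/8$ for all $t$. Boundedly many instructions lie before, between or after rounds, and each at most triples $\sup|\log f|$. This gives (b). ∎

### A.4 Proof of Lemma 5

*Construction.* Let $\eta=2^{-K^2}$ and $\omega=2^{-K^5}$. Name the first $2N+3$ outcomes
$$Z_0,\ Z_1,X_1,\ Z_2,X_2,\ \dots,\ Z_{N+1},X_{N+1},$$
and call the rest *padding*. Write $E_j=O_{2j+1}$ for the observed datum at $X_j$, and set $X_0=0$.

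Let $r_{j,e},\ell_{j,e}$ be the coefficients of instruction $j$. For $j=N+1$, take $r_{j,1}=1$, $r_{j,0}=r_{j,?}=0$ and $\ell_{j,e}=1$. Let $\tilde r_{j,e}$ be the point of $[\eta,1-\eta]$ nearest to $r_{j,e}$. The benchmark is as follows.

- $Z_0$ has odds $\eta t_*$ and response probability $\eta$.
- For $j\geq1$, $Z_j$ copies $Z_{j-1}$ with probability $1-\omega$. It is missing with probability $\tilde r_{j,E_j}\ell_{j,E_j}^{Z_{j-1}}$.
- For $j\le N$, the probability of $X_j=1$ and its response probability both equal $\eta^j$ if $X_{j-1}=0$. Both equal $1/2$ if $X_{j-1}=1$.
- $X_{N+1}$ is a fair coin. Its response probability is $\eta^{1-Z_{N+1}}$ times $\eta^{N+1}$ if $X_N=0$, and $\eta^{1-Z_{N+1}}$ times $1/2$ if $X_N=1$.
- Each padding outcome copies its predecessor with probability $1-\omega$ and has response probability $\eta$.

This benchmark has order two. Call $Z_1,\dots,Z_{N+1}$ and the padding *copy visits*, and call a failure to copy a *flip*. For large $K$, every transition, response and missingness probability other than $\omega$ is at least $\kappa=2^{-K^3}$.

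Fix $y=y^{(v)}$, which has no flips. Write $a\approx b$ if $|\log(a/b)|\le2^{O(K)}\eta$. Each visit below adds an error of this size, with a uniform constant. By Lemma 1(b) it at most triples earlier errors, so the relation survives all $K$ visits.

*Step 1: flips are negligible.* Let $k\notin\{1,2N+3\}$. In the product for $P(Y,O_{>k}=o)$ with $Y_{<k}=y_{<k}$, change $Y_k$ from $1-y_k$ to $y_k$. At most five factors change, and the number of flips does not increase. Hence $\gamma_k\ge\kappa^5/2$. Apply Lemma 1(c) at these visits. At the other two, apply Lemma 1(b), comparing with inputs equal to 1. This gives $|\log L_k|=O(K^4)$ on all suffixes.

Call a suffix *regular* if its $Z$ visits show $0$ or $?$ and its padding is missing. Given $Y_{<k}=y_{<k}$, a regular value of $O_{>k}$ has probability at least $\kappa^{2K}$. A flip has probability at most $K\omega$. So on regular suffixes, $g_k$ is within $\omega2^{O(K^4)}$ of its value given no flips. At a copy visit, (3) and the bound on $L_k$ then yield

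$$L_{k+1}(o)\approx\pi_kL_k(y_k,o)+\rho_kL_k(?,o)\qquad\text{for regular }o. \tag{7}$$

*Step 2: the posterior at $X_j$.* Call a regular suffix *active* if it contains an attended $X$ visit, and *idle* otherwise. For $j\le N$, condition on no flips, so that all $Z_i=0$. The response factors of the $Z$ visits do not involve the $X$'s once the $E$'s are given. The posterior odds of $X_j=1$ are therefore $\Lambda_j\eta^j/(1-\eta^j)$, where
$$\Lambda_j=P(E_{>j}\mid X_j=1)/P(E_{>j}\mid X_j=0).$$

Put $\varepsilon=\eta^{j+1}$. If $E_{j+1}\ne?$, then $\Lambda_j\ge1/(4\varepsilon)$. If $E_{N+1}=?$, then $\Lambda_N\le1$. If $j<N$ and $E_{j+1}=?$, then
$$\Lambda_j=\frac{1+\Lambda_{j+1}}{4(1-\varepsilon)(1-\varepsilon+\varepsilon\Lambda_{j+1})}.$$
This is at least $1/(8\varepsilon)$ when $\varepsilon\Lambda_{j+1}\ge1$, and at most 1 when $\Lambda_{j+1}\le1$. By backward induction, $\Lambda_j\ge1/(8\eta^{j+1})$ on active suffixes and $\Lambda_j\le1$ on idle ones. Thus $g_{2j+1}=1-O(\eta)$ on active suffixes, and $g_{2j+1}=O(\eta)$ on idle ones.

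*Step 3: the program is executed.* For a regular suffix $o$ beginning at $Z_{j+1}$, put $t(o)=t_*\prod_{i>j}\ell_{i,E_i}$ if all its $Z$ visits are missing and $E_{N+1}\neq?$. Otherwise put $t(o)=0$. Let $c_j=\prod_{i=1}^j\beta_{2i+1}^{-1}$, so that $|\log c_j|=O(K)$. We claim that, for $0\le j\le N$,

$$L_{2j+2}(o)\approx c_jf_j\{t(o)\}\ \text{ if $o$ is active},\qquad L_{2j+2}(o)\approx1\ \text{ if $o$ is idle}. \tag{8}$$

Given no flips, the posterior odds of $Z_0=1$ equal $t(o)$ if $E_{N+1}\ne?$, and are at most $\eta t_*$ otherwise. Since $L_2=\eta+(1-\eta)/(1-g_1+\beta_1g_1)$, the claim holds for $j=0$.

Suppose it holds for $j-1$. We have $t(0,e,o)=0$ and $t(?,e,o)=\ell_{j,e}t(o)$. So (7) gives $L_{2j+1}(e,o)\approx c_{j-1}F_e\{t(o)\}$ if $(e,o)$ is active, and $L_{2j+1}(e,o)\approx1$ otherwise.

Now apply (3) at $X_j$, where $y_k=0$ and $\pi_k=\eta^j$. If $o$ is active, Step 2 gives
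$$L_{2j+2}(o)\approx\frac{L_{2j+1}(0,o)L_{2j+1}(?,o)}{\beta_{2j+1}L_{2j+1}(1,o)}\approx c_jf_j\{t(o)\}.$$
If $o$ is idle, it gives $L_{2j+2}(o)\approx\eta^jc_{j-1}+1\approx1$. This proves (8).

*Step 4: the result is read out.* Let $k=2N+3$, and let $o$ be the missing padding. By (7) and (8),
$$L_k(1,o)\approx c_Nf_N(t_*),\qquad L_k(0,o)\approx c_N,\qquad L_k(?,o)\approx1.$$
Here $g_k=1/2$ and $\pi_k=\eta^{N+2}$, so $L_{k+1}(o)\approx2\varphi^v/(1+\varphi)$. By (7), each padding visit multiplies the value at the all-missing suffix by at least $1-2^{O(K)}\eta$. Since $P(Y=y^{(v)})\approx1/2$, Lemma 1(a) completes the proof. ∎

### A.5 Proof of Theorem 7

Choose a rational $\beta_0\neq1$ whose logarithm is interior to the interval. Carry out A.3 for $\beta_0$ with every quantifier existential, $w_0=0$, $w_i=-2^i$ and $W=2^{d+2}$.

Run this fixed program with $\beta=\beta_0(1+hu)$, for $u=0,\dots,2^{d+1}-1$. For large $d$, all these values of $\log\beta$ lie in the interval, and the constants of A.3 hold uniformly over them. Inequality (6) now holds with $\sigma(x)=u-\sum_i2^ix_i$. The output is therefore true exactly when $u$ is even. Apply Lemma 5 as in Theorem 6, with $d$ a small constant multiple of $K$.

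For the converse, the entries of $H_k$ are rational functions of the common $\beta$. By (2), their maximum degree satisfies $n_1=0$ and $n_{k+1}\le4n_k+2$. Thus $n_{K+1}\le4^K$. Summing over the $2^K$ paths shows that $\psi$ has degree at most $8^K$. ∎

### A.6 Proof of Theorem 8

Let $\delta$ be a small rational constant. The positive constants $c_i$, and those implicit in $O(\delta)$, do not depend on $\delta$.

Until Step 6 we allow $\rho_k$ to vanish, at values of $o$ that do not depend on $y$. Recursions (2) and (3) and Lemma 1(a) remain valid on *feasible* suffixes, meaning those of positive probability.

*Construction.* The visits are $Y_1=Z_0$, then $Y_2$, then $N$ blocks of six, and finally $Y_K$. Block $j$ consists of $X_j$, $Z_j$ and four *label visits*, indexed by pairs $(U_0,U_1)\in\{A,B\}^2$.

The outcomes $Z_0$ and $X_1,\dots,X_N$ are Bernoulli$(\delta)$. The outcome $Y_2$ is Bernoulli$(g_*)$, with $g_*\in[\delta,2\delta]$ chosen in Step 4. The label outcomes and $Y_K$ are fair coins. All these are independent. The outcome $Z_j$ copies $Z_{j-1}$ with probability $\{1+\theta_j(X_j)\}/2$, where $\theta_j(0)=1-2\delta$ and $\theta_j(1)\in[1-3\delta,1-\delta]$. A block is a *dummy* if $\theta_j(1)=\theta_j(0)$.

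Put $\nu(1)=1/2$, $\nu(0)=\delta/\{6(1-\delta)\}$ and $X_0=0$. The response probability is $\nu(X_{j-1})$ for $X_j$, is $\delta$ for $Z_j$ with $j\ge1$, and is $\delta\nu(X_N)2^{Z_N}$ for $Y_K$.

The remaining response probabilities depend only on later observed data. A block *shows* a label if that label visit is missing and the other three are attended. It *requests* $U_e$ if it shows $(U_0,U_1)$, its $Z$ visit is missing, and its $X$ visit is observed to be $e$. The last visit counts as block $N+1$. It requests $A$ if $O_K=1$ and $B$ if $O_K=0$.

If block $j+1$ makes no request, all label visits of block $j$ are attended. If it makes one, block $j$ shows a label with probability $r_j$, and otherwise all four are attended. The label depends on the type of block $j$.

| Type | Request $A$ | Request $B$ |
|---|---|---|
| OR | $(A,B)$ | $(B,A)$ |
| AND | $(A,A)$ or $(B,B)$, equally likely | $(A,B)$ or $(B,A)$, equally likely |

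Put $\kappa_j=(1-\delta)r_j$. Each block is either *damped*, with $\kappa_j=1/10$, or *undamped*, with $r_j=1-\delta$. When the label visits are generated in reverse order, each has response probability at least $1-r_j\ge\delta$ and depends on at most nine later visits.

Finally, visit 1 is missing with probability $1/10$ if block 1 requests $A$. Visit 2 is missing with probability $1/10$ if block 1 requests $B$. Otherwise these visits are attended. The model has order 9, and the required bounds hold with $\delta_0=\delta^2/6$.

*Step 1: a recursion for two numbers.* Form $L$ along a path $Y$ drawn from the benchmark. The suffix at which $L$ is evaluated remains a free argument. We write $e_j$ for the value that this suffix records at $X_j$.

Suppose block $j+1$ of a feasible suffix makes a request. Then every later block does too. The likelihood of the data after block $j$, as a function of $(X_j,Z_j)$, is then proportional to
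$$\nu(X_j)\{1+(2Z_j-1)s_j\},\qquad s_N=1/3,\quad s_{j-1}=\theta_j(e_j)s_j.$$
This follows by backward induction. When $Z_j$ is also missing, the posterior $g$ at $X_j$ consequently satisfies
$$\frac g{1-g}=3\,\frac{1+(2Z_{j-1}-1)\theta_j(1)s_j}{1+(2Z_{j-1}-1)\theta_j(0)s_j}\in[2,4].$$
It does not depend on labels or requests, and it equals $3/4$ in a dummy block.

We claim that on feasible suffixes beginning at block $j+1$, $L$ equals 1 if that block makes no request. If the block requests $A$ or $B$, then $L$ equals a function $A_j$ or $B_j$ of $s_j$. For $j=0$, (3) gives

$$A_0=\frac9{10}+\frac{2^{Y_1}}{10\{1+G(s_0)\}},\qquad B_0=\frac9{10}+\frac{2^{Y_2}}{10(1+g_*)}, \tag{9}$$

where $G(s)=\delta(1+s)/\{\delta(1+s)+(1-\delta)(1-s)\}$.

For the induction, write $A^e=A_{j-1}\{\theta_j(e)s_j\}$, and define $B^e$ likewise. With $\pi=\nu(X_{j-1})$, put
$$T(u_0,u_1)=u_{X_j}\left\{\pi+\frac{1-\pi}{(1-g)u_0+gu_1}\right\}.$$
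Apply (3), with $\beta_k=1$, through block $j$.

- At $X_j$, the output is $T(U_0^0,U_1^1)$ if $Z_j$ is missing and $(U_0,U_1)$ is shown. It is 1 otherwise.
- At each of the other five visits, $L_k(0,o)=L_k(1,o)$. So (3) simply averages over whether the visit is attended.

The claim follows, with $A_j=1-\kappa_j+\kappa_j\tilde A$ and $B_j=1-\kappa_j+\kappa_j\tilde B$, where

$$
\begin{aligned}
\text{OR:}&\quad \tilde A=T(A^0,B^1), &&\tilde B=T(B^0,A^1);\\
\text{AND:}&\quad \tilde A=\tfrac12\{T(A^0,A^1)+T(B^0,B^1)\}, &&\tilde B=\tfrac12\{T(A^0,B^1)+T(B^0,A^1)\}.
\end{aligned}
$$

Since $\min(g,1-g)\ge1/5$, all values of $L$ lie in $(0,5]$. The outputs of a damped block, like those in (9), lie in $[0.9,1.4]$.

*Step 2: gates.* Put $\Delta_j=A_j-B_j$ and $z_j=\Delta_j/(A_j+B_j)$. Regard an argument $(e_{j+1},\dots,e_N)$ as *true* if $\Delta_j\ne0$. Call level $j$ *coherent* if $\Delta_j$ has the same sign at all true arguments. Let $V_j$ be the maximum of $1/|z_j|$ over true arguments, or 1 if there are none.

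A *gate* is a damped block whose inputs lie in $[0.9,1.4]$. Write $\bar u=(1-g)u_0+gu_1$. For $X_j=0$,
$$\partial_0T=\pi+\frac{(1-\pi)gu_1}{\bar u^2},\qquad \partial_1T=-\frac{(1-\pi)gu_0}{\bar u^2},\qquad \partial_0\partial_1T=\frac{(1-\pi)g\{(1-g)u_0-gu_1\}}{\bar u^3}.$$
On $[0.9,1.4]^2$ these have signs $+,-,-$ and are bounded away from zero, because $g\in[2/3,4/5]$ and $\pi\le1/2$. For $X_j=1$, the identity $gu_1/\bar u=1-(1-g)u_0/\bar u$ gives the same conclusion with all signs reversed.

Let $\Delta^e=A^e-B^e$. By the mean value theorem, with derivatives taken at intermediate points,
$$\tilde A-\tilde B=\partial_0T\,\Delta^0-\partial_1T\,\Delta^1\quad\text{(OR)},\qquad \tilde A-\tilde B=\tfrac12\,\partial_0\partial_1T\,\Delta^0\Delta^1\quad\text{(AND)}.$$
On every path, a gate with coherent input therefore computes its named operation over $e_j$. Its output is coherent, and $V_j\le c_1V_{j-1}^2$. A dummy AND gate has $\Delta^0=\Delta^1$, so it has these properties even if its input is not coherent.

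*Step 3: amplifiers.* An *amplifier* is a dummy OR block, with inputs anywhere in $(0,5]$. Substitute $g=3/4$ in $T$, and let $z=z_{j-1}$. Then $(-1)^{X_j}(\tilde A-\tilde B)/(\tilde A+\tilde B)$ is a weighted average of $z$ and $h_{X_j}(z)$, where
$$h_0(z)=\frac{3z}{2+z^2},\qquad h_1(z)=\frac z{2-z^2}.$$
The weights sum to $\tilde A+\tilde B$ and are, respectively,
$$\pi(A_{j-1}+B_{j-1})\le10\pi,\qquad (1-\pi)\frac{2+(-1)^{X_j}z^2}{1-z^2/4}\ge\frac12.$$
An amplifier thus preserves truth values and coherence on every path.

By convexity of the reciprocal, $(\tilde A+\tilde B)/|\tilde A-\tilde B|$ is at most $2V_{j-1}$ at true arguments. If $X_{j-1}=X_j=0$, it is at most $\{2/3+O(\delta)\}V_{j-1}+1/3$. Passing from $(\tilde A,\tilde B)$ to $(A_j,B_j)$ multiplies this ratio by at most $1+4(1-\kappa_j)/\kappa_j$. Hence a damped amplifier has $V_j\le74V_{j-1}$. For small $\delta$, an undamped one has
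$$V_j\le\xi_jV_{j-1}+1,\qquad \xi_j=\tfrac34\,4^{X_{j-1}+X_j}.$$
A product of $i$ consecutive $\xi$'s has mean at most $(3/4)^i(1+15\delta)^{i+1}\le2(4/5)^i$.

A *run of length $i$* consists of $i$ undamped amplifiers followed by a damped one. Suppose $V\le v$ at its start, where $v$ is deterministic and $v(4/5)^i\le1$. Iterating bounds the final $V$ by a function of the $X$'s whose mean is at most
$$74\Big\{2+\sum_{l\ge0}2(4/5)^l\Big\}<1000.$$
By Markov's inequality, the final $V$ is at most $1000u$ outside an event of probability at most $1/u$.

*Step 4: the formula.* Arrange the blocks in this order:

1. a dummy AND gate and a run of length $N_0$;
2. for $i=1,\dots,d$, a gate whose $e_j$ represents $x_i$, followed by a run of length $d$;
3. a dummy AND gate.

The gate for $x_i$ has type AND if $Q_i=\exists$ and type OR if $Q_i=\forall$.

Choose distinct primes $b_c\ge10d/\delta$ of polynomial size, one for each clause, and put $q_c=1+1/b_c$. The $q_c$ are multiplicatively independent. Indeed, in any relation among them, the largest prime $b_c$ that occurs would divide none of the numerators $b_{c'}+1$.

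In the gate for $x_i$, set $\theta_j(1)=(1-2\delta)\prod_cq_c^{a_{ci}}$, which lies in the permitted range. Then
$$s_0=s_*\prod_cq_c^{\sigma_c(x)},\qquad s_*=\tfrac13(1-2\delta)^N\prod_cq_c^{-a_{c0}}.$$
Take $g_*=G(s_*)$, and suppose that $Y_1=Y_2=0$. By (9), $\Delta_0=0$ exactly when every $\sigma_c(x)=0$. Steps 2 and 3 then show that $\Delta_{N-1}\ne0$ exactly when (4) is false.

It remains to bound a nonzero $\Delta_{N-1}$ from below. The product $\prod_cq_c^{\sigma_c(x)}$ is a rational of length polynomial in $d$. Any nonzero $\Delta_0$ therefore has absolute value at least $(1-2\delta)^N2^{-\mathrm{poly}(d)}$, and $V_1\le(1-2\delta)^{-2N}2^{\mathrm{poly}(d)}$. We have $N=N_0+O(d^2)$ and $(4/5)(1-2\delta)^{-2}<0.9$. So a polynomial $N_0$ meets the condition of Step 3 for the first run.

Take $u=10d$ in the first $d$ runs and $u=10$ in the last. The runs after the first meet the condition because $c_1(10^4d)^2(4/5)^d\le1$ for large $d$. The exceptional events have total probability at most $1/5$. If (4) is false, it follows that $|\Delta_{N-1}|\ge10^{-4}$ with probability at least $4/5-3\delta$.

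*Step 5: the mean.* At the last visit, $L_K(1)=A_N$, $L_K(0)=B_N$, $L_K(?)=1$, $g_K=1/2$ and $\pi_K\le\delta$. By Lemma 1(a),
$$E_\alpha(Y_K)=E\left(\frac{A_N}{A_N+B_N}\right)+O(\delta)=\frac12+\frac12E(z_N)+O(\delta).$$
If (4) is true, then $z_N=0$ whenever $Y_1=Y_2=0$, so $E(z_N)=O(\delta)$. Whenever $X_N=0$, the final gate gives $z_N\le-c_2\Delta_{N-1}^2$. So if (4) is false, $E(z_N)\le-c_3+O(\delta)$.

Now take an earlier visit $k$ in block $j$, counting the first two visits as block 0. Then
$$E_\alpha(Y_k)-E(Y_k)=E[\{L_{k+1}(O_{>k})-1\}Y_k].$$
The integrand is at most 4 in absolute value. It vanishes unless $X_{j+1},\dots,X_N$ and $Y_K$ are all attended, which has probability at most $\delta2^{-(N-j)}$. These visits therefore contribute $O(\delta)$ in total.

Thus $\psi(\alpha)-\psi(0)$ is $O(\delta)$ if (4) is true, and at most $-c_3/2+O(\delta)$ otherwise. For small $\delta$ the two cases are separated by a constant. Since $\psi(0)$ is computable in polynomial time, this gives the reduction.

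*Step 6: positivity.* Replace every zero $\rho_k$ by $2^{-K^2}$. The altered probabilities do not involve $Y$. The law of $Y$ is therefore unchanged, as is $g_k$ on the previously feasible suffixes.

All $\gamma_k$ and $\pi_k$ remain bounded below by a constant, so Lemma 1(c) gives $|\log L_k|=O(K)$. On previously feasible suffixes, each application of (3) then acquires a relative error of at most $2^{O(K)-K^2}$. By Lemma 1(b), the accumulated error has the same form. Hence $\psi(\alpha)$ changes by $o(1)$, and the separation persists. ∎
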